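\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\gate}{\mathsf g}
\newcommand{\run}{\mathsf r}
\newcommand{\side}{\mathsf d}
\newcommand{\nin}{\mathsf{in}}
\newcommand{\nout}{\mathsf{out}}

\title{Intermittently Observable Markov Decision Processes\\ Have No Critical Reception Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
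This paper studies the long-run performance of a finite controlled process whose state reaches the controller with probability $\rho$ at each step. In linear systems, performance collapses at a critical value of $\rho$. We prove that finite systems have no such threshold in $(0,1)$, even when a fully informed adversarial disturbance acts on them. The upper and lower long-run values are Lipschitz in the logarithms of the loss probability and of the transition probabilities. For fixed $\rho$ the constant is $O(|\cS|\log(2|\cS||\cA|/p))$, where $p$ is the least positive transition probability, and this order is attained. The proof raises an optimal policy, its value gaps and the discount rate to a common power. We then show that the theorem holds where finite-state approximation breaks down. Under a disturbance, for every $\rho\in(0,1)$, the discounted value can oscillate between nearly $0$ and nearly $1$ as the horizon grows, and no algorithm can approximate either long-run value.
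\end{abstract}

\section{Introduction}

A Markov decision process (MDP) describes a controller that acts on a stochastic system and sees its state at every step. When the state is reported over a wireless link, some reports are lost. \citet{chen} modeled this situation as an intermittently observable MDP (IOMDP), in which each report arrives independently with probability $\rho$. They proved that the optimal discounted value is increasing and continuous in $\rho$, bounded the regret caused by losses, and computed near-optimal policies by truncating a tree of histories. Their sensitivity bounds deteriorate as the discount factor tends to one. They therefore leave open how much the quality of the link matters to a system that runs for a long time.

There is reason to expect a sharp transition. In Kalman filtering with intermittent observations, the expected error is bounded above a critical reception probability and unbounded below it \citep{sinopoli}. Finite partially observable MDPs (POMDPs) have thresholds too: the value can jump when a transition probability crosses $1/2$ \citep{gimbert}, and in general the long-run value is only lower semicontinuous \citep{csz}. With perfect observation, by contrast, the value is stable under small relative changes of the transition probabilities, uniformly in the horizon \citep{solan}. That bound grows with the number of states, so it says nothing about the infinite history tree of an IOMDP.

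Recent work on the long-run problem has concentrated on computation. \citet{avrachenkov} treated constrained average-reward IOMDPs under a recurrence assumption. \citet{belly} introduced strongly revealing POMDPs, which include IOMDPs, and \citet{asadi} showed that approximating their long-run value is EXPTIME-complete. To our knowledge, no Lipschitz bound for the long-run value of a general IOMDP was known.

Less is known when an adversarial disturbance also acts on the system. With perfect observation the discounted values converge \citep{bk76}, and the limit can be approximated \citep{cmh}. Convergence can fail with compact action sets \citep{vigeral} or with a hidden state \citep{ziliotto}. It is restored in hidden games by a Doeblin condition \citep{clsz}. For a logical objective, \citet{belly} showed that revelations do not make two-player games decidable. None of these results settles the case in which the disturbance sees everything and the controller merely misses some packets.

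Our approach differs from the usual perturbation analysis because it compares two models at \emph{different} discount factors. We show that a slightly worse model is almost as good as the original once the effective horizon $H$ is shortened to $H^{1-\tau}$. This change of horizon has no effect on upper and lower limits, so we never need to approximate the limit or even to know that it exists. The contributions are as follows.
\begin{itemize}
\item We prove that the upper and lower long-run values are Lipschitz in the logarithms of the loss probability and of the transition probabilities, with a constant that is nearly linear in the number of states (Theorem~\ref{thm:main}). No recurrence assumption is made, and disturbances and side observations are allowed. In particular, there is no critical reception probability in $(0,1)$.
\item We show that the constant has the right order at a fixed reception probability, already for ordinary IOMDPs (Proposition~\ref{prop:tight}).
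\item We show that under a disturbance, any positive loss rate can destroy both the convergence of the discounted values and the approximability of their limit points (Theorem~\ref{thm:wild}). Policies with bounded memory, including truncated ones, can then lose nearly the whole value.
\end{itemize}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:structure} establishes the sensitivity bound. Section~\ref{sec:wild} constructs the models in which finite-state approximation fails, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Problem Statement}\label{sec:problem}

\subsection{Intermittently Observable MDP with Disturbances}

A \emph{model} is a tuple $\cM=(\cS,\cA,\cB,\cO,P,r,\rho)$. The four finite sets contain the states, actions, disturbances and side observations. At time $t$ the controller chooses $a_t\in\cA$ and, simultaneously, an adversary chooses $b_t\in\cB$. The reward is $r(s_t,a_t,b_t)\in[0,1]$, and $(s_{t+1},o_{t+1})$ is drawn from $P(\cdot,\cdot\,|s_t,a_t,b_t)$. The controller always receives $o_{t+1}$. It receives a packet containing $s_{t+1}$ with probability $\rho\in(0,1]$, independently of everything that has happened so far. We write $q=1-\rho$.

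The controller knows $s_0$, remembers its actions and observations, and may randomize. The adversary knows the entire past, including $s_t$ and which packets arrived, but not $a_t$. This is a one-sided partially observable stochastic game in the sense of \citet{horak}. The IOMDP of \citet{chen} is the case $|\cB|=|\cO|=1$.

For a discount factor $\beta\in(0,1)$, put $\lambda=1-\beta$ and define
\[
\phi_\lambda(s)=\sup_{\text{controller}}\ \inf_{\text{adversary}}\ E\Big[\sum_{t\ge0}\lambda\beta^t r(s_t,a_t,b_t)\,\Big|\,s_0=s\Big].
\]
The \emph{upper} and \emph{lower long-run values} are
\[
\overline\phi(s)=\limsup_{\lambda\to0}\phi_\lambda(s),\qquad \underline\phi(s)=\liminf_{\lambda\to0}\phi_\lambda(s).
\]
If $|\cB|=1$, both equal the optimal long-run average reward \citep{rsv}.

\subsection{Stopped Process and History Tree}

We treat discounting as stopping. One step from state $x$ under $(a,b)$ has a random result $Y$. It is the terminal outcome $\mathbf 1$ with probability $\lambda r(x,a,b)$, and the terminal outcome $\mathbf 0$ with probability $\lambda(1-r(x,a,b))$. It is the state $y$, accompanied by observation $o$, with probability $\beta P(y,o|x,a,b)$. The normalized discounted reward is then the probability of ending in $\mathbf 1$. Every function $w:\cS\to[0,1]$ is extended by $w(\mathbf 0)=0$ and $w(\mathbf 1)=1$.

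Following \citet{chen}, we organize the controller's information in a tree $\cH$. A node $h=(s,a_1,o_1,\dots,a_n,o_n)$ lists the last received state and everything seen since. The roots are the states $s\in\cS$. Given mixed actions $(\sigma_h)_{h\in\cH}$, let $E_{h,x,b}$ denote the expectation over one step from $x$ with disturbance $b$ and action $a\sim\sigma_h$. Inside this expectation, $h'=(h,a,o)$.

\section{Structural Results}\label{sec:structure}

We first describe the value by local inequalities on the tree.

\begin{definition}[Certificate]
Let $\Lambda\ge1$. A \emph{$\Lambda$-certificate} consists of a function $w:\cS\to[0,1]$, mixed actions $\sigma_h$, and functions $R_h:\cS\to[0,\infty]$, such that $R_s(s)=0$ for every root $s$ and
\begin{equation}\label{eq:cert}
E_{h,x,b}\big[(w(x)-w(Y))^+ + qR_{h'}(Y)\big]\le R_h(x)+\Lambda\,E_{h,x,b}\big[(w(Y)-w(x))^+\big]
\end{equation}
for all $h,x,b$. Here $R_{h'}(Y)=0$ when $Y$ is terminal, and $0\cdot\infty=0$.
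\end{definition}

The number $R_h(x)$ is the regret that the controller may suffer at node $h$ if the true state is $x$. The vectors $w-R_h$ play the role of the $\alpha$-vectors of \citet{smallwood}. The factor $\Lambda$ overweights upward moves, and the next lemma shows that its cost does not depend on the horizon.

\begin{lemma}\label{lem:cert}
\begin{enumerate}
\item There is a $1$-certificate with $w=\phi_\lambda$ and $R_h\le\phi_\lambda$ for all $h$.
\item If $(w,\sigma,R)$ is a $\Lambda$-certificate and $\Lambda q<1$, then
\[
\phi_\lambda\ge\Lambda_*^{-|\cS|}\,w,\qquad\text{where }\Lambda_*=\frac{\Lambda-q}{1-\Lambda q}.
\]
In particular, $\phi_\lambda\ge w$ when $\Lambda=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

Now let $\cM$ and $\cM'$ be models on the same four sets, and mark the quantities of $\cM'$ by primes. With the convention $0/0=1$, define
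\[
\delta=\Big|\ln\frac{q'}{q}\Big|+\max_{x,a,b,y,o}\Big|\ln\frac{P'(y,o|x,a,b)}{P(y,o|x,a,b)}\Big|.
\]
Let $\rho_0=\min\{\rho,\rho'\}$, let $p$ be the least positive entry of $P$ and $P'$, and put
\[
\Gamma=\ln\frac{4000\,|\cS||\cA|}{\rho_0^2\,p}.
\]
The following lemma is the key step. It pays for a change of model by shortening the horizon.

\begin{lemma}\label{lem:scale}
Let $0<\tau\le\rho_0/(4\Gamma)$ and $\theta=1-\tau$. Suppose that $\delta\le\tau\rho_0/2$ and $r'=r^\theta$. Then, for all $\lambda\le1/2$ and $s\in\cS$,
\[
\phi'_{\lambda^\theta}(s)\ge\exp\Big(-\frac{6|\cS|\Gamma\tau}{\rho_0}\Big)\,\phi_\lambda(s).
\]
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

The proof raises every term of \eqref{eq:cert} to the power $\theta$. This replaces $q$ by $q^\theta>q$, and the room gained at every step of a burst of losses absorbs the perturbation. The remaining errors are collected in $\Lambda$. Power laws were used by \citet{oliu} to carry optimal strategies between discount factors in games with perfect observation. That argument controls finitely many ratios along a subsequence, whereas Lemma~\ref{lem:scale} needs an estimate that is uniform over an infinite tree.

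\begin{theorem}\label{thm:main}
If $\cM$ and $\cM'$ have the same rewards, then for every $s\in\cS$,
\[
\max\big\{|\overline\phi{}'(s)-\overline\phi(s)|,\ |\underline\phi'(s)-\underline\phi(s)|\big\}\le\frac{14\,|\cS|\,\Gamma}{\rho_0^2}\,\delta.
\]
\end{theorem}
\begin{proof}
We may assume $0<\delta\le\rho_0^2/(8\Gamma)$, since the bound exceeds $1$ for larger $\delta$. Apply Lemma~\ref{lem:scale} with $\tau=2\delta/\rho_0$. Because $r^\theta\le\theta r+\tau\le r+\tau$, restoring the original rewards costs at most $\tau$. Hence
\begin{equation}\label{eq:additive}
\phi'_{\lambda^\theta}(s)\ge\phi_\lambda(s)-7|\cS|\Gamma\tau/\rho_0\qquad(\lambda\le1/2).
\end{equation}
The map $\lambda\mapsto\lambda^\theta$ is an increasing bijection of $(0,1)$. Taking upper or lower limits in \eqref{eq:additive} therefore gives one side of each inequality. Exchanging the models gives the other.
\end{proof}

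A threshold in $\rho$ could appear as a jump, or as the point where the value starts to be positive. Neither occurs.

\begin{corollary}\label{cor:rho}
Fix a state $s$ and all data of a model except $\rho$. Each of $\overline\phi(s)$ and $\underline\phi(s)$ is a locally Lipschitz function of $\rho\in(0,1)$, and each is either identically zero or everywhere positive on $(0,1)$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:main} with $P'=P$. For the second, we may assume that there is a least positive reward $r_0$. Then $r^\theta\le r_0^{-\tau}r$. By Lemma~\ref{lem:scale}, positivity at $\rho$ implies positivity on a neighborhood of $\rho$, whose radius is bounded below on compact subsets of $(0,1)$. Positivity thus spreads over the whole interval.
\end{proof}

The endpoint $\rho=1$ must be excluded. If the controller earns $1$ per step until it first fails to name a fresh random bit of the state, the long-run value is $1$ at $\rho=1$ and $0$ for every $\rho<1$.

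Side observations allow the theorem to cover more general sensors. A POMDP with kernel $Q(y,o|x,a)$ is \emph{strongly revealing} \citep{belly} if, whenever $y$ can follow $(x,a)$, some signal $o$ with $Q(y,o|x,a)>0$ never accompanies a next state other than $y$ under action $a$. Erasure channels with positive state-dependent reception probabilities are examples.

\begin{corollary}\label{cor:revealing}
The long-run average value of a strongly revealing POMDP, from a known initial state, is locally Lipschitz on the set of kernels with the same support.
\end{corollary}
\begin{proof}
See Appendix A.
\end{proof}

For a fixed reception probability, the order of the constant in Theorem~\ref{thm:main} cannot be improved.

\begin{proposition}\label{prop:tight}
There are an absolute constant $c>0$ and arbitrarily large IOMDPs, with $|\cB|=|\cO|=1$, whose long-run value has derivative at least $c\,|\cS|\Gamma$ at $\rho=1/2$. The examples include families in which $1/p$ is polynomial in $|\cS|$, and families in which the derivative is superpolynomial in $|\cS|$.
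\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

\section{Failure of Finite-State Approximation}\label{sec:wild}

Theorem~\ref{thm:main} treats $\overline\phi$ and $\underline\phi$ separately, and one might hope that they always agree. Indeed, \eqref{eq:additive} with $\cM'=\cM$ holds for all small $\tau$. It gives $\phi_{c\lambda}\le\phi_\lambda+o(1)$ for each fixed $c\in(0,1)$. This rules out oscillations that are periodic in $\log\lambda$, such as those of \citet{ziliotto}. Much slower oscillations are nevertheless possible.

\begin{theorem}\label{thm:wild}
Let $\varepsilon\in(0,1/4)$ be rational. The models below have rational transition probabilities, rewards in $\{0,1\}$ and no side observations. The conclusions hold for every $\rho\in[\varepsilon,1-\varepsilon]$.
\begin{enumerate}
\item There is a model with a state $s$ such that $\underline\phi(s)\le\varepsilon$ and $\overline\phi(s)\ge1-\varepsilon$.
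\item From a two-counter machine one can compute a model with a state $s$ such that $\underline\phi(s)\ge1-\varepsilon$ if the machine halts from zero counters, and $\overline\phi(s)\le\varepsilon$ otherwise.
\end{enumerate}
\end{theorem}

This halting problem is undecidable \citep{minsky}. Hence, for any fixed $\rho\in(0,1)$, no algorithm approximates $\overline\phi$ or $\underline\phi$ within a constant smaller than $1/2$. Both the losses and the disturbance are needed for this: without either one, the limit exists and can be approximated \citep{bk76,cmh,rsv,asadi}.

Say that a policy has \emph{memory $M$} if it keeps one of $M$ memory states, updates it deterministically from its actions and observations, and draws its action from a distribution that depends only on the memory state. The truncated policies of \citet{chen} have bounded memory, and so do their randomized versions.

\begin{corollary}
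In the model of Theorem~\ref{thm:wild}(1), fix $\rho\in[\varepsilon,1-\varepsilon]$ and $M$. The best discounted reward that a policy with memory $M$ can guarantee from $s$ tends to a limit of at most $\varepsilon$ as $\lambda\to0$, although $\overline\phi(s)\ge1-\varepsilon$.
\end{corollary}
\begin{proof}
Against such a policy the adversary faces a finite MDP. The guarantee is therefore a minimum of finitely many rational functions of $\lambda$ and the action probabilities. Its supremum over policies with memory $M$ is a bounded semialgebraic function of $\lambda$, so it has a limit at $0$. The limit is at most $\underline\phi(s)$.
\end{proof}

We now construct the models. During a burst of losses, the controller has to spell out a word, and the adversary can secretly test it. Having an uninformed player write a computation for an opponent to check is a known technique; see \citet{degorre}. The difficulty here is that the adversary has no counters and the state is repeatedly revealed. We store the counters in the logarithms of the controller's own action probabilities.

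\subsection{Level Programs and Words}

A \emph{level program} is a finite directed graph with an initial vertex, which has no incoming edge, and a set of final vertices. Each non-final vertex has an outgoing edge. Each non-initial vertex $v$ has a finite set $D(v)$ of positive integers, with a distinguished element $d(v)$. We require $\max D(v_i)\le i$ along every walk $v_0,\dots,v_k$ from the initial vertex. The \emph{levels} of the walk are
\[
H_0=0,\qquad H_i=H_{i-d(v_i)}+1.
\]
The walk is a \emph{run} if $v_k$ is final and $H_i>H_{i-d}$ for all $i\ge1$ and $d\in D(v_i)$.

The model has three components $c=1,2,3$ with disjoint alphabets $\Sigma_c$. A \emph{word} of component $c$ starts with $\triangleright_c$ and ends with $\triangleleft_c$. The other letters are called \emph{inner}. Components 1 and 3 have one inner letter each, which may be repeated any number of times.

A word of component 2 describes a walk $v_0,\dots,v_k$ from the initial vertex to a final vertex, with one \emph{segment} for each $v_i$. Segment $0$ is a fixed string of $N_0=500^{40}$ distinct letters. For $i\ge1$ and $v=v_i$, segment $i$ is any string in $\{\mathtt a_v,\mathtt b_v\}^*\mathtt f_v$. It is divided into \emph{blocks}, each ending at a letter $\mathtt b_v$ or $\mathtt f_v$. In the \emph{padded} version of the construction, the last segment may be followed by any number of copies of a padding letter. In all three components, the set of words is determined by which letters may succeed which.

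Let $\ell_i$ be the length of segment $i$. A \emph{count} of a segment is either its number of blocks or the length of one of its blocks. A word is \emph{$\alpha$-regular} if, for each $i\ge1$, every count $\nu$ of segment $i$ satisfies
\[
\nu\ge\ell_{i-d}/\alpha\quad\text{for all }d\in D(v_i),\qquad\text{and}\qquad\nu\le\alpha\,\ell_{i-d(v_i)}.
\]
Since lengths are squared from one level to the next, constant-factor errors do no harm.

\begin{lemma}\label{lem:words}
Every run is described by a $1$-regular word. Conversely, every $500$-regular word describes a run, and satisfies $N_0^{0.95\cdot2^{H_i}}\le\ell_i\le N_0^{1.05\cdot2^{H_i}}$ for all $i$.
\end{lemma}
\begin{proof}
For a run, take $\ell_i=N_0^{2^{H_i}}$ and split segment $i\ge1$ into $\sqrt{\ell_i}$ blocks of equal length.

Conversely, let $\alpha=500$, so that $\alpha^2=N_0^{0.05}$. Regularity gives
\[
\ell_i/\alpha^2\ge(\ell_{i-d}/\alpha^2)^2\quad(d\in D(v_i)),\qquad\alpha^2\ell_i\le(\alpha^2\ell_{i-d(v_i)})^2.
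\]
By induction, $\ell_i/\alpha^2\ge N_0^{0.95\cdot2^{H_i}}$ and $\alpha^2\ell_i\le N_0^{1.05\cdot2^{H_i}}$. For $d\in D(v_i)$ it follows that $1.05\cdot2^{H_i}\ge1.9\cdot2^{H_{i-d}}$, and so $H_i>H_{i-d}$.
\end{proof}

\subsection{Audits}

An \emph{audit} of component $c$ is a finite directed graph with a source $\nin$ and a sink $\nout$. Each edge carries a letter of $\Sigma_c$ and a formal fraction $G/L$, where
\[
G\in\{1,\kappa,\lambda,z_c\},\qquad L\in\{1,\kappa^{128},z_{c-1},\eta_c\}.
\]
A path reads consecutive letters of a word. Once numbers are assigned to the symbols, its \emph{weight} is the product of its fractions.

Each component has a \emph{deadline} audit and a \emph{quota} audit, with one internal node each. The entry edge reads $\triangleright_c$, and there is a loop for every inner letter. The exit edges read any inner letter in a deadline audit, and read $\triangleleft_c$ in a quota audit. The fractions are as follows.
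\begin{center}
\begin{tabular}{lcccc}
\toprule
audit & component $c$ & entry & loop & exit\\
\midrule
deadline & $1$ & $1/1$ & $z_1/1$ & $1/\eta_1$\\
deadline & $2,3$ & $1/1$ & $\kappa/1$ & $1/z_{c-1}$\\
quota & $1,2$ & $z_c/1$ & $1/\kappa^{128}$ & $1/\kappa^{128}$\\
quota & $3$ & $\lambda/1$ & $1/z_2$ & $1/z_2$\\
\bottomrule
\end{tabular}
\end{center}

Component 2 also has a \emph{lower} and an \emph{upper} audit for each offset $d$ in the program. A path through one of these audits proceeds in four stages.
\begin{enumerate}
\item It enters on $\triangleright_2$ or on the last letter of a segment.
\item It reads the whole next segment, which we call the \emph{source segment}.
\item It passes $d-1$ further segments and arrives at a segment of some vertex $v$. The lower audit continues only if $d\in D(v)$, and the upper audit only if $d=d(v)$.
\item In that segment it counts either the letters of one block of its choice, or all the letters that end a block. The last counted letter leads to $\nout$.
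\end{enumerate}
Finitely many nodes suffice to record the progress of such a path. The fractions are listed below, and all other edges carry $1/1$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
audit & entry & letter of source segment & counted letter, not last & last counted letter\\
\midrule
lower & $1/1$ & $z_2/1$ & $1/z_1$ & $1/z_1$\\
upper & $\lambda/1$ & $1/z_1$ & $z_2/1$ & $1/\eta_2$\\
\bottomrule
\end{tabular}
\end{center}
If the source segment has length $\ell$ and the count is $\nu$, the two weights are
\begin{equation}\label{eq:weights}
z_2^{\ell}z_1^{-\nu}\qquad\text{and}\qquad\lambda z_1^{-\ell}z_2^{\nu-1}/\eta_2.
\end{equation}

\subsection{The Model}

Let $J$ be the disjoint union of the sets of internal nodes of all audits. An action is a pair $(e,F)$. Its \emph{letter} $e$ lies in $\Sigma_1\cup\Sigma_2\cup\Sigma_3\cup\{\mathtt{idle},\mathtt{go}_1,\mathtt{go}_2\}$, and $F\subseteq J$ is a set of \emph{flags}. A disturbance is $\mathtt{wait}$, $\mathtt{check}$, or an edge of an audit. Fix the constants
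\[
\zeta=\varepsilon^2/24,\qquad K=(|\cA|/\zeta)^3,\qquad C=2^{20}\lceil\log_2K\rceil,\qquad\kappa=2^{-C}.
\]

There are two absorbing states $\top$ and $\bot$, and two side states $\side_1$ and $\side_2$. Component $c$ has a gate $\gate_c$, a running state $\run_c$, and two kinds of traps. It has a trap $[j,L]$ whenever one of its edges with denominator $L$ enters $j\in J$, and a trap $[e]$ for each $e\in\Sigma_c\setminus\{\triangleleft_c\}$. The reward is $1$ at $\top$, at running states and at traps, and $0$ elsewhere.

In component $c$, \emph{paying} $G$ and \emph{charging} $L$ refer to the following moves.
\begin{itemize}
\item Paying $1$ or $\kappa$ moves to $\top$ with that probability. Paying $z_c$ moves to $\gate_{c+1}$. Paying $\lambda$ specifies no move.
\item Charging $1$ or $\kappa^{128}$ moves to $\bot$ with that probability. Charging $z_{c-1}$ moves to $\gate_{c-1}$. Charging $\eta_c$ moves to $\side_c$.
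\end{itemize}
From $\run_c$ or a trap of component $c$, the next state is $\run_c$ whenever no other move occurs. Under the action $(e,F)$, the transitions are as follows.
\begin{itemize}
\item At $\run_c$, three disjoint branches have probability $\zeta$ each. The \emph{exit branch} moves to $\gate_c$. The \emph{gain} and \emph{loss branches} have an effect only in two cases.
\begin{itemize}
\item The disturbance is an edge $j\to j'$ of component $c$ with letter $e$ and fraction $G/L$. Then the gain branch pays $G$ if $j\in F\cup\{\nin\}$. The loss branch charges $L$ if $j'=\nout$, and otherwise moves to $[j',L]$.
\item The disturbance is $\mathtt{check}$ and $e\in\Sigma_c\setminus\{\triangleleft_c\}$. Then the loss branch moves to $[e]$.
\end{itemize}
\item The gate $\gate_c$ has the same transition law as $\run_c$ if $e=\triangleright_c$. Otherwise the state remains $\gate_c$.
\item The trap $[j,L]$ charges $L$ if $j\in F$. The trap $[e_0]$ moves to $\bot$ if $e$ may not succeed $e_0$.
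\item At $\side_c$ under $\mathtt{check}$, the letter $\mathtt{go}_c$ leads to $\bot$ and every other letter leads to $\gate_{c+1}$. Under any other disturbance, $\mathtt{go}_c$ leads to $\gate_c$ and every other letter leaves the state unchanged.
\end{itemize}
The side states adapt a $2\times2$ game of \citet{bk78}. The symbols $\lambda$, $z_c$ and $\eta_c$ only name moves, so the model does not depend on the discount factor.

In the analysis, $z_c$ is the value gap between $\gate_{c+1}$ and $\gate_c$, and $\eta_c$ is the gap between $\gate_c$ and $\side_c$. If flag $j$ is raised with probability $x_t(j)$, an edge enforces roughly $x_{t+1}(j')\le x_t(j)G/L$. The deadline and quota audits force $\log(1/z_1)$ and $\log(1/z_2)$ to be of order $\sqrt{C\log(1/\lambda)}$. This scale is large enough to dominate the errors accumulated along a word, and small enough that many factors $z_c$ fit above $\lambda$. The next two lemmas hold for $\rho\in[\varepsilon,1-\varepsilon]$ and all sufficiently small $\lambda$.

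\begin{lemma}\label{lem:complete}
If there is a $1$-regular word with $n$ inner letters and $128Cn^2\le\log_2(1/\lambda)\le256Cn^2$, then $\phi_\lambda(\gate_1)\ge1-\varepsilon$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{lemma}\label{lem:sound}
Let $N=\sqrt{\log_2(1/\lambda)/C}$. If $\phi_\lambda(\gate_1)\ge\varepsilon$, then there is a $500$-regular word whose number $n$ of inner letters satisfies $N/300\le n\le21N$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wild}]
In both parts $s=\gate_1$.

(1) Use no padding. The program has one non-initial vertex $v$, which is final, follows the initial vertex and itself, and has $D(v)=\{1\}$. Thus $H_i=i$, and there are arbitrarily long runs. Lemmas~\ref{lem:words} and~\ref{lem:complete} give $\overline\phi(s)\ge1-\varepsilon$.

A $500$-regular word with last segment $k$ has between $N_0^{0.95\cdot2^k}$ and $(k+1)N_0^{1.05\cdot2^k}$ inner letters. Choose $\lambda$ so that $N=N_0^{1.5\cdot2^j}$. For large $j$, none of these intervals meets $[N/300,21N]$. Lemma~\ref{lem:sound} then gives $\phi_\lambda(s)<\varepsilon$.

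(2) Use padding. We may assume that the machine begins with an instruction that does nothing, and that it decrements a counter only on the nonzero branch of a test of that counter. Counter values $(c_1,c_2)$ are represented by three positions of the walk with levels $t$, $t+c_1$ and $t+c_2$. We call the first one the reference. Initially all three are position $0$.

A machine step appends three vertices for each of these positions, beginning with the reference. Let the old position have level $H$. The first two new vertices receive levels $H+1$ and $H+2$. The third takes its level from the old position, the first new vertex or the second, and so has level $H+2+\Delta$ with $\Delta=-1$, $0$ or $1$. It becomes the new representative. We use $\Delta=0$ for the reference and the prescribed change for each counter.

The zero branch of a test of $c_i$ requires the first new reference vertex to have a higher level than the old counter position, that is, $t+1>t+c_i$. The nonzero branch requires the first new counter vertex to have a higher level than the first new reference vertex, that is, $t+c_i+1>t+1$. With one copy of the nine vertices for each instruction and branch, all offsets are constants. Connect the copies according to the machine, and make the last vertex of the halting instruction final.

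The program has a run exactly when the machine halts. In that case padding gives $1$-regular words of every large length, and Lemma~\ref{lem:complete} applies to every small $\lambda$. Otherwise no $500$-regular word exists, and Lemma~\ref{lem:sound} gives $\phi_\lambda(s)<\varepsilon$ for every small $\lambda$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

This paper determined how packet losses affect a finite controlled process in the long run. The long-run values have no threshold in the reception probability, and their sensitivity to the channel and to the dynamics is nearly linear in the number of states. The bound has the right order for fixed $\rho$; we have not determined its best dependence on $\rho$. It remains valid under an adversarial disturbance, although the discounted values may then diverge, their limit points cannot be approximated, and bounded memory may be almost worthless. The models that show this are very large, and it would be interesting to find small ones.

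\section*{Appendix A}

\subsection*{A.1 Proof of Lemma~\ref{lem:cert}}

(1) The controller's behavioral policies form a compact set in the product topology. The payoff against each adversary is continuous on this set, so the worst-case payoff is upper semicontinuous. Hence each initial state $s$ has an optimal policy.

For a node $h$ with root $s$, consider the continuation of that policy after the history $h$ with all packets lost. Let $\sigma_h$ be its first mixed action, and let $W_h(x)$ be its worst-case payoff from state $x$. Then $0\le W_h\le\phi_\lambda$ and $W_s(s)=\phi_\lambda(s)$. The adversary may play $b$ and then respond almost optimally to whichever continuation results. No continuation guarantees more than $\phi_\lambda(y)$ from $y$, so
\[
W_h(x)\le\sum_a\sigma_h(a)\Big[\lambda r(x,a,b)+\beta\sum_{y,o}P(y,o|x,a,b)\big(\rho\phi_\lambda(y)+qW_{(h,a,o)}(y)\big)\Big].
\]
With $w=\phi_\lambda$ and $R_h=\phi_\lambda-W_h$, this reads
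\begin{equation}\label{eq:one}
w(x)-R_h(x)\le E_{h,x,b}[w(Y)-qR_{h'}(Y)],
\end{equation}
which is \eqref{eq:cert} for $\Lambda=1$.

(2) Let the controller play $\sigma_h$ at its current node $h$, and fix any adversary. Condition on the past up to the arrival of a packet, and call that time $0$. Let $T\ge1$ be the next time at which a packet arrives or the process stops. Put $X_t=w(s_t)-w(s_0)$ for $t\le T$, where $s_T$ may be terminal, and define
\[
U^\pm=\sum_{t\ge0}E\big[1_{t<T}(X_{t+1}-X_t)^\pm\big].
\]
These sums are finite because $ET\le1/\rho$.

Apply \eqref{eq:cert} at time $t$ on the event $\{t<T\}$ and take expectations. The term containing $qR_{h'}$ becomes $E[1_{t+1<T}R_{h_{t+1}}(s_{t+1})]$. Since $R_{h_0}(s_0)=0$, these expectations are finite by induction. They telescope, and we obtain $U^-\le\Lambda U^+$. Thus
\[
EX_T^+-EX_T^-=U^+-U^-\ge-(\Lambda-1)U^+.
\]
Next, $(X_{t+1}-X_t)^+\le X_{t+1}^++X_t^-$ and $X_0=0$. Each new state is received with probability $\rho$, so for $t\ge1$,
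\[
E[1_{t\le T}X_t^+]\le\frac1\rho E[1_{t=T}X_t^+],\qquad E[1_{t<T}X_t^-]\le\frac q\rho E[1_{t=T}X_t^-].
\]
Therefore $\rho U^+\le EX_T^++qEX_T^-$. Combining the two estimates gives
\begin{equation}\label{eq:excursion}
EX_T^-\le\Lambda_*EX_T^+.
\end{equation}

Let $0=w_0<\dots<w_k=1$ be the values of the extended function $w$, so that $k\le|\cS|+1$. Let $f$ be the continuous function with $f(0)=0$ and slope $\Lambda_*^{i-k}$ on $[w_{i-1},w_i]$. Then $f(1)\le1$ and $f(x)\ge\Lambda_*^{-|\cS|}x$. By convexity, whenever $w_i+X\in[0,1]$,
\[
f(w_i+X)-f(w_i)\ge\Lambda_*^{i-k}(\Lambda_*X^+-X^-).
\]
By \eqref{eq:excursion}, $f(w(s_t))$ is a bounded submartingale when it is sampled at packet arrivals and at termination. The process stops almost surely. Hence the probability of ending in $\mathbf 1$ is at least $f(w(s_0))\ge\Lambda_*^{-|\cS|}w(s_0)$.\qed

\subsection*{A.2 Proof of Lemma~\ref{lem:scale}}

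Take the certificate $(w,\sigma,R)$ of Lemma~\ref{lem:cert}(1) for $\cM$ and $\lambda$. We transform it into an $e^{\tau\Gamma}$-certificate for $\cM'$ at the rate $\lambda'=\lambda^\theta$. Write $\beta'=1-\lambda'$.

\emph{The transform.} Let $0=w_0<\dots<w_k=1$ be the values of $w$, where $k\le2|\cS|$. If $x$ is a state or terminal outcome with $w(x)=w_j$, set
\[
\tilde w(x)=\sum_{i=1}^j(w_i-w_{i-1})^\theta.
\]
Subadditivity and concavity of $t\mapsto t^\theta$ show that, whenever $w(x)\ge w(y)$,
\begin{equation}\label{eq:gaps}
(w(x)-w(y))^\theta\le\tilde w(x)-\tilde w(y)\le k^\tau(w(x)-w(y))^\theta.
\end{equation}
Put $Q=12k/\rho$ and define
\[
\tilde R_h=Q^\tau R_h^\theta,\qquad\mu_h(a)=\sigma_h(a)+\frac{\rho}{8|\cA|},\qquad\sigma'_h(a)=\frac{\sigma_h(a)^\theta\mu_h(a)^\tau}{\sum_{a'}\sigma_h(a')^\theta\mu_h(a')^\tau}.
\]
The last denominator is at least $1$, because $\mu_h\ge\sigma_h$. By H\"older's inequality it is at most $(1+\rho/8)^\tau$. Thus
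\begin{equation}\label{eq:sigma}
\sigma_h(a)^\theta\Big(\frac{\rho}{9|\cA|}\Big)^\tau\le\sigma'_h(a)\le\sigma_h(a)^\theta\mu_h(a)^\tau.
\end{equation}
Fix $h,x,b$. We verify \eqref{eq:cert} in $\cM'$ for $(\tilde w,\sigma',\tilde R)$, and normalize afterwards.

\emph{The left side.} Expand the left side of the original inequality as a finite sum $\sum_it_i$. There is one term for each $a$ with the outcome $\mathbf 0$. For each $(a,y,o)$ there is one downward-move term and one regret term. We use \eqref{eq:gaps}, \eqref{eq:sigma} and
\[
\lambda'(1-r')\le(\lambda(1-r))^\theta,\qquad\beta'\le\beta\le\beta^\theta,\qquad P'\le e^{\tau\rho/2}P,\qquad q'P'\le e^{\tau\rho/2}qP.
\]
They show that each transformed term is at most $t_i^\theta c_i^\tau$, with $c_i$ as follows. Here $P$ abbreviates $P(y,o|x,a,b)$.
\begin{center}
\begin{tabular}{ll}
\toprule
$t_i$ & $c_i$\\
\midrule
$\sigma_h(a)\,\lambda(1-r(x,a,b))\,w(x)$ & $\mu_h(a)\,k$\\
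$\sigma_h(a)\,\beta P\,(w(x)-w(y))^+$ & $\mu_h(a)\,P\,k\,e^{\rho/2}$\\
$\sigma_h(a)\,\beta P\,qR_{(h,a,o)}(y)$ & $\mu_h(a)\,P\,Q\,q\,e^{\rho/2}$\\
\bottomrule
\end{tabular}
\end{center}
We have $e^{\rho/2}\le2$, $\,qe^{\rho/2}\le e^{-\rho/2}\le1-3\rho/8$, and $3k=Q\rho/4$. Consequently
\[
\sum_ic_i\le(1+\rho/8)\big(3k+Q(1-3\rho/8)\big)=Q(1+\rho/8)(1-\rho/8)\le Q.
\]
Write the original right side as $R_h(x)+\sum_jg_j$, where the $g_j$ are the individual upward-move terms. By H\"older's inequality, the original certificate and subadditivity, the transformed left side is at most
\begin{equation}\label{eq:holder}
Q^\tau\Big(\sum_it_i\Big)^\theta\le Q^\tau\Big(R_h(x)+\sum_jg_j\Big)^\theta\le\tilde R_h(x)+Q^\tau\sum_jg_j^\theta.
\end{equation}

\emph{The right side.} Concavity gives $\beta'\ge\theta\beta$. Also $\theta\ge4^{-\tau}$ because $\tau\le1/2$. Together with $\beta\ge1/2$ and $P'\ge2^{-\tau}P$, this yields
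\[
\beta'P'\ge(\beta P)^\theta(p/16)^\tau.
\]
Moreover $\lambda'r'=(\lambda r)^\theta$. By \eqref{eq:gaps} and \eqref{eq:sigma}, the transformed upward-move terms $g'_j$ satisfy
\[
Q^\tau g_j^\theta\le\Big(\frac{144\,Q|\cA|}{\rho p}\Big)^\tau g'_j\le e^{\tau\Gamma}g'_j.
\]
With \eqref{eq:holder}, this proves \eqref{eq:cert} for $\Lambda=e^{\tau\Gamma}$.

\emph{Normalization.} Divide $\tilde w$ and $\tilde R$ by $\tilde w(\mathbf 1)\le k^\tau$. The result is a $\Lambda$-certificate whose first component is at least $k^{-\tau}w^\theta\ge e^{-\tau\Gamma}\phi_\lambda$. Since $\tau\Gamma\le\rho_0/4$, we have $\Lambda-1\le\frac54\tau\Gamma\le\rho_0/2$. Therefore $1-\Lambda q'\ge\rho_0/2$ and
\[
\Lambda_*-1=\frac{(\Lambda-1)(1+q')}{1-\Lambda q'}\le\frac{5\tau\Gamma}{\rho_0}.
\]
Lemma~\ref{lem:cert}(2) completes the proof.\qed

\subsection*{A.3 Proof of Corollary~\ref{cor:revealing}}

For each feasible $(x,a,y)$, select a revealing signal $o^*(x,a,y)$. This choice depends only on the support. Work in a neighborhood of the given kernel on which all positive entries exceed $2\rho$, for some fixed $\rho>0$. Write $Q(y|x,a)$ for the marginal and define $P$ by
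\[
qP(y,o|x,a)=Q(y,o|x,a)-\rho\,Q(y|x,a)\,1_{o=o^*(x,a,y)}.
\]
Then $P$ is a kernel with the same support and state marginal as $Q$, and its positive entries exceed $\rho$. Passing from $Q$ to the model $(P,\rho)$ only replaces some revealing signals by packets, and both lead to the same point-mass belief. The two belief MDPs therefore coincide. Since $P$ is linear in $Q$, Theorem~\ref{thm:main} gives the claim.\qed

\subsection*{A.4 Proof of Proposition~\ref{prop:tight}}

We use the standard device of counting with cycles of coprime lengths. Let $m_1,\dots,m_k$ be the first $k$ primes, with $k$ large, and let $N$ be their product. Choose an integer $n$ with $\sum_im_i\le n\le N/\log_2N$.

The states are a start state, pairs $(i,j)$ with $j\in\mathbb Z/m_i\mathbb Z$, rungs $1,\dots,n$, and absorbing states $\top$ and $\bot$. The reward is $1$ at $\top$ and $0$ elsewhere, so the long-run value is the optimal probability of reaching $\top$. The actions are $\mathtt{start}$, $\mathtt{guess}_l$ and $\mathtt{pass}_l$ for $1\le l\le k$.
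\begin{itemize}
\item The start state changes only under $\mathtt{start}$, which leads to $(i,1)$ with $i$ uniform.
\item At $(i,j)$, the action $\mathtt{guess}_i$ leads to rung $1$. The action $\mathtt{pass}_l$ leads to $(i,j+1)$ unless $(i,j)=(l,0)$. Every other case leads to $\bot$.
\item From a rung, under any action, the state climbs with probability $p$ and otherwise returns to the start. Climbing from rung $n$ leads to $\top$.
\end{itemize}

Consider a round that leaves the start state at time $0$. With probability $q^N$, no packet arrives at times $1,\dots,N$. The actions at these times are then independent of $i$. Any such sequence of actions is fatal for some $i$: an action other than a pass is fatal for all but at most one $i$, and at time $N$ every cycle is at $0$. So each round ends in $\bot$ with probability at least $f=q^N/k$.

This bound is attained. The controller starts a round only on seeing the start state, and guesses as soon as a packet arrives. At a time $t<N$ it plays $\mathtt{pass}_l$ with $m_l\nmid t$, and from time $N$ on it plays $\mathtt{pass}_1$. The value $\phi$ of the start state therefore satisfies
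\[
\frac{\phi}{1-\phi}=\frac{p^n(1-f)}{f}.
\]
Choose $p$ so that this ratio is $1$ at $\rho=1/2$. At that point
\[
\frac{d\phi}{d\rho}=\frac14\cdot\frac{N}{q(1-f)}\ge\frac N2.
\]
We have $2^{-N}/k\le p^n\le2^{-N}$. Hence $p\le1/N$ is the least positive transition probability, and $n\ln(1/p)=O(N)$. Since $|\cS|\le2n+3$ and $|\cA|=2k+1$, it follows that $\Gamma=O(\ln(1/p))$ and $|\cS|\Gamma=O(N)$. The largest allowed $n$ makes $1/p$ polynomial in $|\cS|$. The smallest gives $|\cS|=O(k^2\log k)$, while $N\ge2^k$.\qed

\section*{Appendix B}

In this appendix, logarithms have base $2$ and $m=\log(1/\lambda)$.

\subsection*{B.1 Proof of Lemma~\ref{lem:complete}}

Put $u=32Cn$ and $z=2^{-u}$, so that $4nu\le m\le8nu$. Note that $n\to\infty$ as $\lambda\to0$. Assign the values
\[
z_1=z^2,\qquad z_2=z,\qquad\eta_1=\eta_2=\lambda z^{-3}.
\]
Use the given word in component 2. In components 1 and 3, use the words with $n$ and $16n$ inner letters, respectively.

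\emph{Step 1: every path that reads consecutive letters of one of these words and ends at $\nout$ has weight at least $K^{\mathrm{length}}$.} The path may start at any node. In a quota path that does not start at $\nin$, every edge has weight at least $K$. For all other paths it suffices to show that the logarithm of the weight is at least $u/2$, because $u/2\ge(16n+2)\log K$.
\begin{itemize}
\item For the deadline audits of components $1,2,3$, the logarithm is at least $m-3u-2nu$, $\,2u-Cn$ and $u-16Cn$, respectively.
\item For the complete quota paths, it is at least $128Cn-2u$, $\,128Cn-u$ and $16nu-m$, respectively.
\item A path of a lower audit that reads no source letter has weight at least $1/z_1$. Otherwise it reads at most $\ell$ source letters and a full count $\nu\ge\ell$, so its weight is at least $z^{\ell-2\nu}\ge1/z$.
\item A complete path of an upper audit has $\nu=\ell\ge3$, so by \eqref{eq:weights} its weight is $z^{2-\ell}\ge1/z$. Any other path of that audit has weight at least $z^n/\eta_2=2^{m-(n+3)u}\ge1/z$.
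\end{itemize}

\emph{Step 2: the policy.} Let $e_0e_1\cdots$ be the word of component $c$, followed by $\mathtt{idle}$ forever. For $j\in J$, let $x_t(j)$ be the maximum of $K^{\mathrm{length}}/\mathrm{weight}$ over paths from $j$ to $\nout$ that read $e_te_{t+1}\cdots$. Set $x_t(j)=0$ if there is no such path, and put $x_t(\nin)=x_t(\nout)=1$. By Step 1, $x_t(j)\le1$, and every edge $j\to j'$ with letter $e_t$ satisfies
\begin{equation}\label{eq:flags}
KL\,x_{t+1}(j')\le G\,x_t(j).
\end{equation}

At depth $t$ below the root $\gate_c$, the controller plays $e_t$ and raises each flag $j$ with probability $x_t(j)$. At the root $\side_c$, it plays $\mathtt{go}_c$ with probability $\pi=z^2/4$ and $\mathtt{idle}$ otherwise. At a root $[e]$, it plays a letter that may succeed $e$. At all remaining nodes it plays $\mathtt{idle}$. Outside the trees of the gates it raises no flags.

\emph{Step 3: the certificate.} Let $w(\top)=1$, $w(\bot)=0$ and
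\[
w(\gate_2)=1-\varepsilon/2,\qquad w(\gate_{c+1})-w(\gate_c)=z_c,\qquad w(\side_c)=w(\gate_c)-\eta_c\qquad(c=1,2).
\]
On $\run_c$ and the traps of component $c$, let $w=w(\gate_c)+4\lambda$. For small $\lambda$, all non-absorbing states have $w\in[1-\varepsilon,1-\varepsilon/4]$.

At a root $s$, let $R_s(s)=0$ and $R_s=\infty$ elsewhere. At every other node $h$, define $R_h$ as follows.
\begin{itemize}
\item It is $\lambda/\rho$ on gates and side states, and $0$ on running and absorbing states.
\item On $[j,L]$, it is $2L$ times the probability of flag $j$ at $h$.
\item On $[e]$, it is $0$ if the letter played at $h$ may succeed $e$, and $\infty$ otherwise.
\end{itemize}
By \eqref{eq:one}, we must check that whenever $R_h(x)$ is finite,
\begin{equation}\label{eq:drift}
R_h(x)+\lambda(r(x)-w(x))+\beta\Delta\ge0.
\end{equation}
Here $\Delta$ is the mean of $w(y)-qR_{h'}(y)-w(x)$ under $\sigma_h$ and $P$.

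Since $\lambda=o(z_c)$ and $\lambda=o(\eta_c)$, two estimates hold at running states and traps. Charging $L$ lowers $w-qR$ by at most $2L$ on average. Paying a symbol $G$ other than $\lambda$ raises it by at least $\varepsilon G/4$ on average. The first estimate proves \eqref{eq:drift} at the traps $[j,L]$. The inequality is immediate at the traps $[e]$ and at absorbing states.

At $\run_c$, the exit branch costs at most $\zeta(4\lambda+\lambda/\rho)\le5\zeta\lambda/\varepsilon$. A $\mathtt{check}$ costs nothing. If the disturbance is an edge of component $c$ with the current letter $e_t$, then by \eqref{eq:flags} the loss branch costs at most
\[
2\zeta L\,x_{t+1}(j')\le\zeta\varepsilon G\,x_t(j)/4.
\]
The gain branch covers this cost unless $G=\lambda$, and in that case the cost is at most $\zeta\lambda$. Hence $\Delta\ge-6\zeta\lambda/\varepsilon=-\varepsilon\lambda/4$. Since $\lambda(1-w(\run_c))\ge\varepsilon\lambda/4$, inequality \eqref{eq:drift} follows. At the root $\gate_c$, the same calculation gives $\Delta\ge4\lambda-\varepsilon\lambda/4$, which also suffices.

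The letters $\triangleright_c$ and $\mathtt{go}_c$ are played only at roots. At any other node, a gate or side state therefore stays unchanged or moves to a gate with larger $w$. Then $\Delta\ge-q\lambda/\rho$, and \eqref{eq:drift} holds because $\lambda/\rho=\lambda+q\lambda/\rho$.

Finally, consider the root $\side_c$. Under $\mathtt{check}$ we have $\Delta\ge(1-\pi)z_c-\pi-\lambda/\rho$. Under any other disturbance, $\Delta\ge\pi\eta_c-\lambda/\rho=\lambda/(4z)-\lambda/\rho$. Both bounds exceed $2\lambda$ for small $\lambda$.

Thus $(w,\sigma,R)$ is a $1$-certificate, and $\phi_\lambda(\gate_1)\ge w(\gate_1)\ge1-\varepsilon$.\qed

\subsection*{B.2 Proof of Lemma~\ref{lem:sound}}

Write $\phi=\phi_\lambda$ and take the certificate of Lemma~\ref{lem:cert}(1). Put $W_h=\phi-R_h$ and $V_h=\rho\phi+qW_h$, so that $0\le V_h\le\phi$. By \eqref{eq:one},
\begin{equation}\label{eq:W}
W_h(x)\le\lambda r(x)+\beta\sum_{a,y}\sigma_h(a)P(y|x,a,b)V_{(h,a)}(y),\qquad W_x(x)=\phi(x).
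\end{equation}
For $c=1,2$, assign the values
\[
z_c=\max\{\lambda,\phi(\gate_{c+1})-\phi(\gate_c)\},\qquad\eta_c=\max\{\lambda,\phi(\gate_c)-\phi(\side_c)\}.
\]
In Steps 1--3, $c$ is any component with $\psi:=\phi(\gate_c)\ge\varepsilon$.

\emph{Step 1: the side state.} For $c\le2$, we claim that
\begin{equation}\label{eq:side}
\lambda/\eta_c\le K\max\{\sqrt\lambda,z_c\}.
\end{equation}
Let $g=\psi-\phi(\side_c)$. The claim is clear if $\phi(\side_c)<\varepsilon/2$, since then $g>\varepsilon/2$. Otherwise, let $\pi$ be the probability of $\mathtt{go}_c$ at the root $\side_c$. Under $\mathtt{wait}$, \eqref{eq:W} gives $\phi(\side_c)\le\beta(\phi(\side_c)+\pi g)$, so $\pi g\ge\lambda\varepsilon/2$. Under $\mathtt{check}$, it gives $\phi(\side_c)\le(1-\pi)(\psi+z_c)$, so $\pi\le(g+z_c)/\varepsilon$. Thus $g>0$ and $g(g+z_c)\ge\lambda\varepsilon^2/2$. It follows that $g\ge(\varepsilon^2/4)\min\{\sqrt\lambda,\lambda/z_c\}$, which proves \eqref{eq:side}.

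\emph{Step 2: extracting a word.} At the root $h_0=\gate_c$, an action whose letter is not $\triangleright_c$ yields at most $\beta\psi<\psi$ on the right side of \eqref{eq:W}. Hence $\triangleright_c$ has positive probability. Moreover, \eqref{eq:W} at $x=\gate_c$ remains true when $\sigma_{h_0}$ is conditioned on that letter. Call the conditioned law $\sigma_0$.

Recursively, let $a_t$ be a most likely action under $\sigma_t$, and set $h_{t+1}=(h_t,a_t)$ and $\sigma_{t+1}=\sigma_{h_{t+1}}$. Let $e_t$ be the letter of $a_t$. Let $x_t(j)$ be the probability of flag $j$ under $\sigma_t$, with $x_t(\nin)=x_t(\nout)=1$. We prove two claims.
\begin{enumerate}
\item[(a)] If $e_t\in\Sigma_c\setminus\{\triangleleft_c\}$ and $K^{t+1}\lambda<1$, then $e_{t+1}$ may succeed $e_t$.
\item[(b)] Every edge $j\to j'$ of component $c$ with letter $e_t$ satisfies $L\,x_{t+1}(j')\le KG\,x_t(j)+K^{t+1}\lambda$.
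\end{enumerate}

Using $\mathtt{wait}$ at the root $\run_c$ gives $\phi(\run_c)\le\psi+\lambda/\zeta$. Put $\bar\psi=\psi+2\lambda/\zeta$, so that $\phi(\run_c)$ and $\psi$ are both at most $\bar\psi-\lambda$. Define $D_0=\bar\psi-\psi$, and $D_t=\bar\psi-W_{h_t}(\run_c)$ for $t\ge1$. Then \eqref{eq:W} gives, for all $t$ and $b$,
\begin{equation}\label{eq:deficit}
\sum_{a,y}\sigma_t(a)P(y|\run_c,a,b)\big(\bar\psi-V_{(h_t,a)}(y)\big)\le D_t+\lambda.
\end{equation}
Because $q\ge\varepsilon$, any state $y$ with $\phi(y)\le\bar\psi$ satisfies $\bar\psi-V_h(y)\ge\varepsilon(\bar\psi-W_h(y))\ge0$.

For $b=\mathtt{wait}$, all terms of \eqref{eq:deficit} are nonnegative. Keeping only the term $(a_t,\run_c)$ gives $\varepsilon D_{t+1}/(2|\cA|)\le D_t+\lambda$. Hence
\begin{equation}\label{eq:floor}
D_t+\lambda\le(3|\cA|/\zeta)^{t+1}\lambda.
\end{equation}

For (a), take $b=\mathtt{check}$. Every trap $[e]$ of the component has $\phi([e])\le\bar\psi$, so all terms are again nonnegative. If $e_{t+1}$ may not succeed $e_t$, then $W_{h_{t+1}}([e_t])\le\bar\psi-\varepsilon/|\cA|$. The term $(a_t,[e_t])$ is then at least $\zeta\varepsilon^2/|\cA|^2$. By \eqref{eq:floor} and the choice of $K$, this forces $K^{t+1}\lambda\ge1$.

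For (b), we may assume $L>\lambda$. Take $b$ to be the edge. After charging $L$, the mean value of $\phi$ is at most $\bar\psi-\lambda-\varepsilon L$. If $j'\ne\nout$, it follows from \eqref{eq:W} that
\[
\phi([j',L])\le\bar\psi,\qquad W_{h_{t+1}}([j',L])\le\bar\psi-\varepsilon L\,x_{t+1}(j').
\]
Whether or not $j'=\nout$, the loss branch under $a_t$ thus contributes at least $\zeta\varepsilon^2L\,x_{t+1}(j')/|\cA|$ to \eqref{eq:deficit}. After paying $G$, the mean value of $\phi$ is at most $\bar\psi+G$. So the gain branch contributes at least $-G\,x_t(j)$ in total. All other contributions are nonnegative, and (b) follows from \eqref{eq:floor}.

\emph{Step 3: consequences for paths.} Put $U=CN$, so that $m=UN$. Recall that $N\to\infty$ as $\lambda\to0$. By (a), the first $100N$ letters obey the succession rules until $\triangleleft_c$ appears.

A \emph{restarted weight} of a path is obtained by choosing one of its edges, deleting all earlier edges, and replacing the numerator of the chosen edge by $\lambda$. Consider a path from $\nin$ to $\nout$ within the first $T\le100N$ letters. Iterating (b) bounds $1$ by a sum of at most $T+1$ terms. Each term is at most $K^{2T}$ times the weight or a restarted weight. Since $(T+1)K^{2T}\le K^{3T}\le2^{U/1000}$, we conclude that
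\begin{equation}\label{eq:pass}
\text{the weight, or some restarted weight, is at least }2^{-U/1000}.
\end{equation}
In a quota audit, no restarted weight exceeds the weight. In a deadline audit, every restarted weight is at most $\lambda/L$, where $L$ is the denominator of the exit edge.

\emph{Step 4: the scales.} Let $u_c=\log(1/z_c)$. The hypothesis allows us to apply Steps 1--3 to component 1.

Suppose that $u_1>20U$. By \eqref{eq:side}, the restarted weights of the deadline audit of component 1 are too small for \eqref{eq:pass}. A path with $i$ loops has weight at most $2^{m-iu_1}$, so $i\le N/20+1$. The word therefore ends, and its number $n_1$ of inner letters satisfies $n_1+1\le N/10$. The quota audit now gives
\[
u_1\le128C(n_1+1)+U/1000<13U,
\]
a contradiction. Hence $u_1\le20U$. In particular $z_1>\lambda$, so $\phi(\gate_2)\ge\varepsilon$.

Steps 1--3 now apply to component 2. The restarted weights of its deadline audit are at most $2^{u_1-m}$, which is too small. A path with $i$ loops therefore satisfies $Ci\le u_1+U/1000$. So the word ends, and its number $n$ of inner letters satisfies $n+1\le21N$. The quota audit gives
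\begin{equation}\label{eq:u2}
u_2\le128C(n+1)+U/1000\le2700U.
\end{equation}
In particular $z_2>\sqrt\lambda$, so $\phi(\gate_3)\ge\varepsilon$.

Suppose that $u_2<U/2$. The same deadline argument in component 3 shows that its word ends with $n_3+1\le0.6N$. Its quota path then has weight $2^{(n_3+1)u_2-m}\le2^{-0.7m}$, contrary to \eqref{eq:pass}. Hence $u_2\ge U/2$, and \eqref{eq:u2} yields $n\ge N/300$.

\emph{Step 5: regularity.} Consider the word of component 2. Take a path of a lower audit, with source length $\ell$ and count $\nu$. Its weight is given by \eqref{eq:weights}, and its restarted weights are at most $\lambda z_1^{-\nu}$. By \eqref{eq:pass},
\[
20U\nu\ge\nu u_1\ge\min\{\ell u_2,m\}-U/1000.
\]
Since $u_2\ge U/2$ and $m=UN\ge U\ell/21$, we obtain $\nu\ge\ell/500$.

Now take a path of an upper audit. By \eqref{eq:side}, $\lambda/\eta_2\le Kz_2$. A restart after the source segment gives a weight of at most $Kz_2\le K2^{-U/2}$, which is too small for \eqref{eq:pass}. The weight and all other restarted weights are at most $Kz_1^{-\ell}z_2^{\nu}$. Hence
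\[
\nu U/2\le\nu u_2\le20U\ell+\log K+U/1000,
\]
so $\nu\le41\ell$. The word is therefore $500$-regular, and $N/300\le n\le21N$.\qed

\end{document}
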